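# A sharp Cheeger inequality for time-evolving networks with a prescribed number of communities per snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for temporal networks cluster the leading eigenvectors of a random walk on a space–time network. These eigenvectors repeat the same community under different temporal modulations, so they have to be selected heuristically, and there is usually no spectral gap that reveals the number of communities. We address both problems by imposing orthogonality separately in each snapshot, which turns the eigenvalue problem into a semidefinite program. For every temporal network, every snapshot coupling and every sequence $k_1,\dots,k_M$, we round this program to a temporal clustering with exactly $k_t$ communities in snapshot $t$. If the relaxed escape probability per community is $\varepsilon$, the rounded one is $O(\sqrt{\varepsilon\log(2\max_t k_t)})$. This bound is sharp, and it is independent of the numbers of nodes, snapshots, splits and merges. We then show that a gap of size $g$ in the value of the program determines the communities, and their number as a function of time, up to an error of $O(1/g)$ times the normalized cut. In this case the relaxation is tight up to a factor $O(1/g)$.

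## 1 Introduction

Spectral clustering of static networks rests on two kinds of theorems. Higher-order Cheeger inequalities say that a random walk has $k$ eigenvalues close to one exactly when there are $k$ disjoint sets that it rarely leaves [4, 5]. Their optimal form, with a loss of $\sqrt{\log k}$, was recently proved by Li [6], who reports an independent proof by Lau. Gap theorems say that a gap in the spectrum improves these bounds [7] and makes the communities essentially unique [8]. Together they tell us which eigenvectors to use and how many communities to expect.

For temporal networks, Blašković, Conrad, Klus and Djurdjevac Conrad [1], building on [2], derive a reversible spatio-temporal random walk from multi-view canonical correlation analysis (mCCA). Their variational problem has one constraint, and hence one Lagrange multiplier, per snapshot. To obtain an eigenvalue problem, they set all multipliers equal. They then observe that many leading eigenvectors are temporal modulations of others and that a spectral gap is typically absent. They leave open both the selection of informative eigenvectors and the treatment of the original multiparameter problem. Eigenvector selection is also an issue for the inflated dynamic Laplacian of Froyland, Kalia and Koltai [3].

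The static theorems do not settle these questions. One can apply them to the space–time network, as is done in [3], but the resulting $k$ sets may just be $k$ time intervals of a single community. The obstruction is real: we exhibit two networks with the same spatio-temporal spectrum, of which only one has two communities throughout its evolution. One can also apply the static theorems to each snapshot separately, but they give no control over how the output changes from one snapshot to the next.

Other approaches smooth the spectral subspaces of the snapshots over time [9, 10, 11], or maintain a clustering of a growing graph under assumptions on its cluster structure [12]. Semidefinite relaxations of mCCA and related problems are studied in [13, 14], without a connection to cuts. To our knowledge, no earlier Cheeger inequality controls both the number of communities in each snapshot and their coherence across snapshots.

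Our starting point is that two modulations of the same observable are orthogonal in space–time but parallel in each snapshot. Bounding the covariance matrix of the features *in every snapshot* therefore prevents a community from being counted twice. The main difficulty is the rounding. It has to produce the exact number of communities in arbitrarily many snapshots at once, while changing little between similar snapshots.

The paper makes three contributions.

- **(i)** We prove a Cheeger inequality for arbitrary temporal networks, couplings and community counts $k_1,\dots,k_M$ (theorem 3.3). It comes with a polynomial-time rounding and is sharp up to an absolute constant.
- **(ii)** We introduce a notion of gap for temporal networks. A gap yields a constant-factor approximation and identifies the communities and their time-dependent number (theorem 4.3).
- **(iii)** We show that the original mCCA objective, with all its constraints retained, obeys a Cheeger inequality and can be approximately optimized in polynomial time (corollary 3.9).

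Several tools are borrowed. Partitioning the directions of an embedding and then thresholding its norms is the approach of [4, 5, 6], and a loss of $\sqrt{\log k}$ from Gaussian rounding also appears for unique games [15]. We use correlated sampling [16, 17] and order sampling [18]; stable sampling of exactly $k$ items is studied in [19].

Section 2 fixes the setting. Section 3 contains the Cheeger inequality and section 4 the gap theorem. Examples follow in section 5, and we conclude in section 6. All lemmas are proved in appendix A. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 Theoretical background

### 2.1 Spatio-temporal random walks

We use the setting of [1]. Let $\mathbb G=(G_1,\dots,G_M)$, $M\ge2$, be a sequence of weighted graphs, possibly with loops, on a set $V$ of $N$ nodes. Let $(X_t)_{t=1}^M$ be the Markov chain whose step from $t$ to $t+1$ follows the random-walk matrix $S_t$ of $G_t$. We assume that the law $\mu_t$ of $X_t$ is positive.

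Let $\Omega$ be the probability space of trajectories. We identify a set $A\subseteq V$ at time $t$ with the event $\{X_t\in A\}$, and $L^2(\mu_t)$ with the functions of $X_t$ in $L^2(\Omega)$.

A *coupling* is given by weights $w_{ts}=w_{st}\ge0$ with $w_{tt}=0$ and $r_t=\sum_sw_{ts}>0$. Put
$$h_{ts}=\frac{w_{ts}}{r_t},\qquad \pi_t=\frac{r_t}{\sum_s r_s},\qquad p_{ts}=\pi_th_{ts}.$$
Then $p$ is a symmetric probability distribution on pairs of snapshots. A bar denotes a time average, as in $\bar k=\sum_t\pi_tk_t$. The *consecutive coupling* has $w_{ts}=1$ for $|t-s|=1$ and $w_{ts}=0$ otherwise.

Write $K_{ts}f(v)=\mathbb E[f(X_s)\mid X_t=v]$. This is the Koopman operator for $t<s$ and the reweighted Perron–Frobenius operator for $t>s$. The spatio-temporal random walk has the transition operator
$$(\mathbf C_Hf)_t=\sum_s h_{ts}K_{ts}f_s,$$
which is self-adjoint with respect to $\nu(v,t)=\pi_t\mu_t(v)$.

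### 2.2 Temporal clusterings

**Definition 2.1 (Clustering).** A *partial clustering* $\mathcal A$ assigns to each $t$ a nonempty family $\mathcal A_t$ of disjoint nonempty subsets of $V$ carrying distinct labels. We write $A_t^\ell$ for the set with label $\ell$, and $A_t^\ell=\emptyset$ if this label is not used at time $t$. We put $k_t(\mathcal A)=|\mathcal A_t|$. If every $\mathcal A_t$ is a partition of $V$, we call $\mathcal A$ a *clustering*.

The supply of labels is unlimited, so communities may appear, disappear and recur.

**Definition 2.2 (Temporal normalized cut).** Let
$$n_{ts}(\mathcal A)=\sum_{\ell:\,A_t^\ell\ne\emptyset}\mathbb P\big(X_s\notin A_s^\ell\mid X_t\in A_t^\ell\big),\qquad \operatorname{Ncut}(\mathcal A)=\sum_{t,s}p_{ts}\,n_{ts}(\mathcal A).$$
For $\mathbf k=(k_1,\dots,k_M)\in\{1,\dots,N\}^M$, let $\Phi(\mathbf k)$ be the minimum of $\operatorname{Ncut}$ over clusterings with $k_t(\mathcal A)=k_t$ for all $t$.

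Thus $\operatorname{Ncut}/\bar k$ is the mean probability that the spatio-temporal walk leaves a community in one step. For a constant network and a constant partition, with stationary $\mu_1$ and consecutive coupling, we recover the usual normalized cut [20].

Events are compared in the Jaccard metric $J(E,E')=\mathbb P(E\triangle E')/\mathbb P(E\cup E')$, with $J(\emptyset,\emptyset)=0$. Since $1-\mathbb P(E'\mid E)\le J(E,E')$, we have
$$n_{ts}(\mathcal A)\le J_{ts}(\mathcal A):=\sum_\ell J(A_t^\ell,A_s^\ell).\tag{1}$$

For two nonempty unlabeled families $\mathcal P,\mathcal Q$, each consisting of disjoint events of positive probability, we use the best-match distance
$$\operatorname{dist}(\mathcal P,\mathcal Q)=\sum_{E\in\mathcal P}\min_{E'\in\mathcal Q}J(E,E')+\sum_{E'\in\mathcal Q}\min_{E\in\mathcal P}J(E,E').$$
The pairs at distance less than $1/2$ form a matching, so $\big||\mathcal P|-|\mathcal Q|\big|\le2\operatorname{dist}(\mathcal P,\mathcal Q)$.

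### 2.3 Correlated sampling

We recall the construction of [16, 17]. Let $R_1,\dots,R_n$ be sets of finite positive measure. Draw independent uniform points from their union, and let $R_i$ choose the first point that falls in it. The chosen point is uniform in $R_i$. The first point in $R_i\cup R_j$ is uniform in that set, so
$$\mathbb P(R_i\text{ and }R_j\text{ choose different draws})=\frac{|R_i\triangle R_j|}{|R_i\cup R_j|}.\tag{2}$$

Taking for $R_i$ the region under the graph of a function $\varphi_i\ge0$ gives samples with densities $\varphi_i/\int\varphi_i$. Two such samples come from the same draw with probability $\int\min(\varphi_i,\varphi_j)\big/\int\max(\varphi_i,\varphi_j)$.

Draws outside the sets that have not yet chosen can be skipped, so $n$ draws suffice. All sets used below have known measure and can be sampled efficiently, and hence so can their unions [21]. Running times refer to real arithmetic.

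## 3 A Cheeger inequality for temporal networks

### 3.1 Orthogonality in every snapshot

**Definition 3.1 (Admissible embedding).** An *embedding* is a family $F$ of maps $F_t:V\to\mathbb R^d$, with $d$ arbitrary. It is *admissible* if
$$\mathbb E\big[F_t(X_t)F_t(X_t)^\top\big]\preceq I\qquad\text{for every }t.$$
Its *masses* and its *energy* are
$$\kappa_t(F)=\mathbb E|F_t(X_t)|^2,\qquad \mathcal E(F)=\frac12\sum_{t,s}p_{ts}\mathcal E_{ts},\quad\text{where }\ \mathcal E_{ts}=\mathbb E|F_t(X_t)-F_s(X_s)|^2.$$
Let $\Lambda(\mathbf k)$ be the minimum energy of an admissible embedding with masses $k_1,\dots,k_M$.

If $f^1,\dots,f^d$ are the coordinates of $F$, then $\mathcal E(F)=\sum_j\langle f^j,(I-\mathbf C_H)f^j\rangle_\nu$. The energy is linear in the $MN\times MN$ matrix
$$Y_{(v,t),(v',s)}=\sqrt{\mu_t(v)\mu_s(v')}\,\langle F_t(v),F_s(v')\rangle .$$
The constraints read $Y\succeq0$, $Y_{tt}\preceq I$ and $\operatorname{tr}Y_{tt}=k_t$. Hence $\Lambda(\mathbf k)$ is the value of a semidefinite program, and it can be computed to any additive accuracy in polynomial time.

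**Lemma 3.2.** *For a clustering $\mathcal A$, let $F^{\mathcal A}$ have the coordinates $\mathbb 1_{A_t^\ell}/\sqrt{\mu_t(A_t^\ell)}$, read as zero for empty sets. Then $F^{\mathcal A}$ is admissible, has masses $k_t(\mathcal A)$, and satisfies $\mathcal E(F^{\mathcal A})\le2\operatorname{Ncut}(\mathcal A)$.*

**Theorem 3.3 (Temporal Cheeger inequality).** *For every temporal network, every coupling and every $\mathbf k\in\{1,\dots,N\}^M$,*
$$\frac12\Lambda(\mathbf k)\le\Phi(\mathbf k)\le C\sqrt{\bar k\,\Lambda(\mathbf k)\,\ln(2k_{\max})},\qquad k_{\max}=\max_tk_t.$$
*A clustering that satisfies the upper bound can be computed from an optimal embedding in expected polynomial time.*

The proof is given in section 3.2. In terms of $\varepsilon=\Lambda(\mathbf k)/\bar k$, the best mean escape probability lies between $\varepsilon/2$ and $C\sqrt{\varepsilon\ln(2k_{\max})}$.

**Remark 3.4 (Selection of features).** Suppose all $k_t<N$. The program is then strictly feasible, and semidefinite duality gives numbers $\lambda_t$ and operators $Z_t\succeq0$ such that $\Theta=\bigoplus_t(\lambda_tI+Z_t)\succeq\mathbf C_H$. Every coordinate $f$ of an optimal embedding satisfies
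$$(\mathbf C_Hf)_t=\lambda_tf_t+Z_tf_t.$$
The $\lambda_t$ play the role of the multipliers that are set equal in [1], and $Z_t$ penalizes directions that are already fully used at time $t$. All features lie in the top eigenspace of the single operator $\mathbf C_H-\Theta$, and no further selection is needed.

### 3.2 Rounding

The rounding has three ingredients. The first is a random partition of the directions of the embedding. Let $\mathcal U$ be a finite set of unit vectors. For a measure $m$ on $\mathcal U$ and a partition $\Pi$ of $\mathcal U$, define the *excess*
$$W_m(\Pi)=\sum_{c\in\Pi}\big(m(c)-\min\{1,2m(c)\}\big).$$
The function $\min\{1,2x\}$ is subadditive, so refining $\Pi$ cannot increase the excess.

**Lemma 3.5 (Partitioning).** *Let $k_{\max}\ge1$ and $L=90\sqrt{\ln(2k_{\max})}$. There is an efficiently samplable random partition $\Pi$ of $\mathcal U$ with the following properties.*

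1. *Any $u,u'\in\mathcal U$ are separated with probability at most $L|u-u'|$.*
2. *For every measure $m$ with $\sum_um(u)uu^\top\preceq I$ and $m(\mathcal U)\le k_{\max}$, we have $\mathbb P(W_m(\Pi)>1/4)\le1/(2k_{\max})$.*

The second ingredient selects exactly $k$ cells. Give each cell $c$ an independent uniform variable $\xi_c\in(0,1)$. For weights $y_c\in[0,1]$ with $\sum_cy_c\ge k-1/2$, let $\operatorname{Sel}(y,k)$ consist of the $k$ cells with the smallest keys $\xi_c/y_c$. At least $k$ of the keys are finite.

**Lemma 3.6 (Selection).** *If $(y,k)$ and $(y',k')$ both satisfy this condition and use the same variables $\xi_c$, then*
$$\mathbb P\big(c\in\operatorname{Sel}(y,k)\big)\le16y_c,\qquad \mathbb E\,|\operatorname{Sel}(y,k)\triangle\operatorname{Sel}(y',k')|\le32\|y-y'\|_1+|k-k'|.$$

The third ingredient turns a partial clustering into a clustering. Order the labels and draw a single uniform $U\in[0,1]$. In each snapshot, add all unassigned nodes to the set that maximizes the *level* $\lfloor\ln\mu_t(A_t^\ell)+U\rfloor$, breaking ties by the smallest label. We call the result the *completion* $\mathcal A^+$.

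**Lemma 3.7 (Completion).** *For all $t,s$, we have $\mathbb E\,J_{ts}(\mathcal A^+)\le11J_{ts}(\mathcal A)$. Moreover, for every value of $U$ and every partition $\mathcal Q$ of $V$ at time $t$, we have $\operatorname{dist}(\mathcal A_t^+,\mathcal Q)\le13\operatorname{dist}(\mathcal A_t,\mathcal Q)$.*

Now let $F$ be admissible with integer masses $k_t\ge1$. For $F_t(v)\neq0$ put $u_t(v)=F_t(v)/|F_t(v)|$, and let $\mathcal U$ be the set of all these vectors. For $c\subseteq\mathcal U$ and $\tau>0$, define
$$A_t(c,\tau)=\{v:\ |F_t(v)|^2>\tau,\ u_t(v)\in c\},\qquad m_t(c)=\int_0^\infty\mu_t(A_t(c,\tau))\,d\tau .$$
Thus $m_t$ gives $u_t(v)$ the mass $\mu_t(v)|F_t(v)|^2$. It has total mass $k_t$, and by admissibility it satisfies the hypothesis of lemma 3.5(2).

> **Algorithm 1. Rounding with prescribed community counts.**
>
> 1. Generate independent trials $j=1,2,\dots$. A trial consists of:
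>    - the common refinement $\Pi$ of two independent partitions $\Pi',\Pi''$ from lemma 3.5;
>    - a uniform number $\theta\in[1/4,1/2]$;
>    - the variables $\xi_c$ for $c\in\Pi$;
>    - for each $c\in\Pi$, thresholds $\tau_t(c)$ for all $t$ with $m_t(c)>0$, obtained by correlated sampling from the functions $\tau\mapsto\mu_t(A_t(c,\tau))$.
> 2. Snapshot $t$ *accepts* a trial if $W_{m_t}(\Pi)\le\theta$. It uses the first trial $j$ that it accepts.
> 3. Put $y_t(c)=\min\{1,2m_t(c)\}$. For each $c\in\operatorname{Sel}(y_t,k_t)$, create the set $A_t(c,\tau_t(c))$ with label $(j,c)$.
> 4. Return the completion.

The purpose of using two partitions is the following. If two snapshots accept different trials, all their labels differ, which is expensive. For this to happen, one partition must distinguish the snapshots while the other independently fails, and such a failure is rare.

**Theorem 3.8 (Stable rounding).** *Algorithm 1 runs in expected polynomial time. It almost surely returns a clustering $\mathcal A$ with $k_t(\mathcal A)=k_t$ for every $t$, and for all $t,s$,*
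$$\mathbb E\,J_{ts}(\mathcal A)\le C\sqrt{(k_t+k_s)\,\mathcal E_{ts}\,\ln(2k_{\max})}.$$

*Proof.* Each snapshot accepts each trial with probability at least $1/2$, so $O(\log M)$ trials are needed on average. In an accepted trial,
$$\sum_cy_t(c)=k_t-W_{m_t}(\Pi)\ge k_t-\tfrac12,$$
so step 3 is well defined. It creates $k_t$ disjoint sets, which are almost surely nonempty. By lemma 3.7, it suffices to bound $\mathbb EJ_{ts}$ before completion.

*Step 1: discrepancy.* Fix $t,s$. Write $a=F_t(X_t)$ and $a'=F_s(X_s)$, with directions $u,u'$ when these vectors are nonzero. For a cell $c$, put
$$b_c=\int_0^\infty\mathbb P\big(A_t(c,\tau)\triangle A_s(c,\tau)\big)\,d\tau,\qquad b(\Pi)=\sum_{c\in\Pi}b_c.$$
Then $|m_t(c)-m_s(c)|\le b_c$, and in particular $|k_t-k_s|\le b(\Pi)$. Integrating over $\tau$ gives
$$b(\Pi)=\mathbb E_X\Big[\big||a|^2-|a'|^2\big|+2\min\{|a|^2,|a'|^2\}\,\mathbb 1\{\Pi\text{ separates }u,u'\}\Big],$$
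where $\mathbb E_X$ averages over the trajectory. Hence $b(\Pi)\le b(\Pi')+b(\Pi'')$.

Since $|a-a'|^2\ge|a||a'||u-u'|^2$, we have
$$2\min\{|a|^2,|a'|^2\}\,|u-u'|\le(|a|+|a'|)\,|a-a'|.$$
Lemma 3.5(1) and the Cauchy–Schwarz inequality give
$$b_*:=\mathbb E\,b(\Pi')\le(1+L)\sqrt{2(k_t+k_s)\mathcal E_{ts}}.\tag{3}$$

*Step 2: both snapshots accept.* Condition on $\Pi$ and $\theta$. A cell selected by only one of the snapshots contributes $1$ to $J_{ts}$. Since $\|y_t-y_s\|_1\le2b(\Pi)$, lemma 3.6 bounds the expected number of such cells by $65\,b(\Pi)$.

Consider a cell $c$ selected by both. Its thresholds are independent of the selection. By (2), they differ with probability at most $b_c/m_t(c)$. Since $\tau_t(c)$ has density $\mu_t(A_t(c,\tau))/m_t(c)$, we also have
$$\mathbb E\,J\big(A_t(c,\tau_t(c)),A_s(c,\tau_t(c))\big)\le\frac{b_c}{m_t(c)}.$$
The cell therefore contributes at most $2b_c/m_t(c)$ in expectation. It is selected at time $t$ with probability at most $32m_t(c)$. Summing over cells, the conditional expectation of $J_{ts}$ is at most $129\,b(\Pi)$.

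*Step 3: exactly one snapshot accepts.* The function $x-\min\{1,2x\}$ is 1-Lipschitz, so $|W_{m_t}(\Pi)-W_{m_s}(\Pi)|\le b(\Pi)$. Call a partition *bad* if one of its two excesses is larger than $1/4$. Given $\Pi$, exactly one snapshot accepts with probability at most $4b(\Pi)\mathbb 1\{\Pi\text{ bad}\}$.

If $\Pi$ is bad, then so are both $\Pi'$ and $\Pi''$. Each of them is bad with probability at most $1/k_{\max}$. By independence, the probability that exactly one snapshot accepts is at most
$$4\,\mathbb E\big[b(\Pi')\mathbb 1\{\Pi''\text{ bad}\}+b(\Pi'')\mathbb 1\{\Pi'\text{ bad}\}\big]\le\frac{8b_*}{k_{\max}}.$$

*Step 4: conclusion.* The first trial accepted by at least one of $t,s$ is distributed as a single trial conditioned on an event of probability at least $1/2$. We always have $J_{ts}\le2k_{\max}$. Therefore
$$\mathbb EJ_{ts}\le2\Big(129\cdot2b_*+2k_{\max}\cdot\frac{8b_*}{k_{\max}}\Big)=548\,b_*,$$
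and (3) finishes the proof. ∎

*Proof of theorem 3.3.* The lower bound is lemma 3.2. Apply theorem 3.8 to an optimal embedding. By (1) and the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{Ncut}(\mathcal A)\le C\sqrt{\ln(2k_{\max})}\sum_{t,s}p_{ts}\sqrt{(k_t+k_s)\mathcal E_{ts}}\le2C\sqrt{\bar k\,\Lambda(\mathbf k)\ln(2k_{\max})}.$$
By Markov's inequality, each run is within twice this bound with probability at least $1/2$. ∎

Theorem 3.8 does not require $F$ to be optimal. It applies equally to approximate solutions and to admissible embeddings computed in the reduced spaces of [1].

### 3.3 The original mCCA problem

Let
$$\delta_*=\min\sum_{t,s}p_{ts}\big(1-\mathbb E[f_t(X_t)f_s(X_s)]\big),$$
where each $f_t$ has mean zero and variance one under $\mu_t$. This is the problem posed in [1] before the multipliers are identified, with the constant solution excluded. Write $\mathbf 2=(2,\dots,2)$.

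**Corollary 3.9.** *For $N\geq2$ and every coupling,*
$$\Lambda(\mathbf 2)\le\delta_*\le2\Phi(\mathbf 2)\le C\sqrt{\Lambda(\mathbf 2)}.$$
*In particular, an optimal embedding can be rounded in expected polynomial time to feasible observables with objective value at most $C\sqrt{\delta_*}$.*

*Proof.* The embedding $F_t=(1,f_t)$ gives the first inequality, and theorem 3.3 gives the last.

For the middle one, take a clustering with two parts in every snapshot. Let $f_t$ be the standardized indicator of the part with the smaller label. If the label sets at $t$ and $s$ differ, then $n_{ts}+n_{st}\ge2\ge1-\mathbb E[f_tf_s]$.

Otherwise, let the two indicators have means $\alpha,\alpha'$ and covariance $\gamma$. Then
$$1-n_{ts}=\frac{\gamma}{\alpha(1-\alpha)},\qquad 1-n_{st}=\frac{\gamma}{\alpha'(1-\alpha')}.$$
The correlation lies between these two numbers, so again $1-\mathbb E[f_tf_s]\le n_{ts}+n_{st}$. Averaging with respect to $p$ proves the claim. ∎

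## 4 Gaps and the number of communities

### 4.1 A substitute for the spectral gap

In applications the counts $k_t$ are unknown, so we let the program distribute the mass over time. For real $\kappa\in[1,N]$, define
$$\bar\Lambda(\kappa)=\min\{\mathcal E(F):\ F\text{ admissible},\ \kappa_t(F)\ge1\text{ for all }t,\ \bar\kappa(F)=\kappa\}.$$
This is again a semidefinite program. The function $\bar\Lambda$ is convex and nonnegative with $\bar\Lambda(1)=0$, and hence nondecreasing. Its slopes take the place of the Laplacian eigenvalues; see section 5.1.

**Definition 4.1 (Gap).** The network has a *gap of size $g\in(0,1]$ at $\kappa$* if $\bar\Lambda(\kappa')\ge g(\kappa'-\kappa)$ for all $\kappa'\in[1,N]$.

By convexity, this holds whenever the right derivative of $\bar\Lambda$ at $\kappa$ is at least $g$. It can be checked with one semidefinite program. There is also a local sufficient condition.

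**Lemma 4.2.** *Let $k_t\in\{1,\dots,N\}$ and $g\in(0,1]$. If for every $t$ the operator $L_t=I-\sum_sh_{ts}K_{ts}K_{st}$ has at most $k_t$ eigenvalues below $2g$, then there is a gap of size $g$ at $\bar k$.*

**Theorem 4.3 (Gap theorem).** *Suppose there is a gap of size $g$ at $\kappa$. Given an optimal embedding for $\bar\Lambda(\kappa)$, algorithm 2 below returns in expected polynomial time a clustering $\mathcal A$ with*
$$\mathbb E\operatorname{Ncut}(\mathcal A)\le\frac Cg\,\bar\Lambda(\kappa),\qquad|\bar k(\mathcal A)-\kappa|\le\frac Cg\,\bar\Lambda(\kappa).$$
*Moreover, every clustering $\mathcal B$ with $\bar k(\mathcal B)\ge\kappa$ satisfies $\bar\Lambda(\kappa)\le2\operatorname{Ncut}(\mathcal B)$ and*
$$\sum_t\pi_t\Big(\operatorname{dist}(\mathcal A_t,\mathcal B_t)+|k_t(\mathcal A)-k_t(\mathcal B)|\Big)\le\frac Cg\operatorname{Ncut}(\mathcal B).$$

Under a constant gap, both the square root and the logarithm in theorem 3.3 disappear. The algorithm is told only the time average $\kappa$, and it approximates every good clustering with at least that many communities on average. No assumption is made on the sizes or lifetimes of the communities.

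### 4.2 Proof of the gap theorem

Regard $F_t$ as the operator $T_t:\mathbb R^d\to L^2(\Omega)$, $z\mapsto\langle F_t(X_t),z\rangle$. Its *Gram operator* is $\Gamma_t=T_tT_t^*$. Admissibility means $\Gamma_t\preceq I$. Furthermore, $\kappa_t=\operatorname{tr}\Gamma_t$ and $\mathcal E_{ts}=\|T_t-T_s\|^2$, where $\|\cdot\|$ is the Hilbert–Schmidt norm.

For $0\preceq\Gamma,\Gamma'\preceq I$, put
$$\Delta(\Gamma,\Gamma')=\operatorname{tr}\Gamma(I-\Gamma')+\operatorname{tr}\Gamma'(I-\Gamma).$$
Both terms are nonnegative, and $\operatorname{tr}\Gamma^2\le\operatorname{tr}\Gamma$. Hence $\Delta$ is an upper bound for both $\|\Gamma-\Gamma'\|^2$ and $|\operatorname{tr}\Gamma-\operatorname{tr}\Gamma'|$.

The first lemma says that two embeddings that differ can be merged into one of larger mass.

**Lemma 4.4 (Merging).** *For admissible $F,F'$, there is an admissible $F''$ with $\mathcal E(F'')\le\mathcal E(F)+\mathcal E(F')$ and, for all $t$,*
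$$\kappa_t(F'')\ge\kappa_t(F),\qquad\kappa_t(F'')\ge\tfrac12\big(\kappa_t(F)+\kappa_t(F')\big)+\tfrac14\Delta(\Gamma_t,\Gamma_t').$$

The second lemma says that an embedding close to a certain nonlinear transform of itself is close to a family of disjoint sets, which we call *cores*. The *projection of a family* of events is the orthogonal projection onto the span of their indicators.

**Lemma 4.5 (Cores).** *Let $F$ be admissible with all $\kappa_t\ge1$. There is an admissible $F'$ with the same masses and $\mathcal E(F')\le2\mathcal E(F)$ for which the following holds. For each $t$, one can compute in polynomial time a nonempty family $\mathcal P_t$ of disjoint nonempty subsets of $V$ whose projection $P_t$ satisfies*
$$\Delta(\Gamma_t,P_t)\le1000\,\Delta(\Gamma_t,\Gamma_t').$$

The third lemma compares the projection distance between families with the best-match distance. Related comparisons for partitions are given in [22].

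**Lemma 4.6 (Matching).** *If the families $\mathcal P,\mathcal Q$ have projections $P,Q$, then $\operatorname{dist}(\mathcal P,\mathcal Q)\le6\|P-Q\|^2$.*

> **Algorithm 2. Clustering with unknown community counts.**
>
> 1. Given an optimal $F$ for $\bar\Lambda(\kappa)$, compute the cores $\mathcal P_t$.
> 2. Run independent random walkers through the network. Label each core in $\mathcal P_t$ by the first walker that lies in it at time $t$.
> 3. Return the completion.

Step 2 is correlated sampling on $\Omega$. A walker conditioned to lie in a given core is generated by running the chain forward and backward from time $t$. The step relies on the fact that all pairs of snapshots are coupled through one process.

*Proof of theorem 4.3.* Let $F'$ be any admissible embedding with $\bar\kappa(F')\ge\kappa$. Applying definition 4.1 to the merged embedding of lemma 4.4 gives
$$\sum_t\pi_t\Delta(\Gamma_t,\Gamma_t')\le\frac4g\big(\bar\Lambda(\kappa)+\mathcal E(F')\big).\tag{4}$$
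With $F'$ from lemma 4.5, this yields
$$\sum_t\pi_t\Delta(\Gamma_t,P_t)\le\frac Cg\,\bar\Lambda(\kappa).\tag{5}$$
Since $\operatorname{tr}P_t=k_t(\mathcal A)$, the bound on $|\bar k(\mathcal A)-\kappa|$ follows.

Next we bound the cut. Disjoint cores in one snapshot receive different labels. Let $E\in\mathcal P_t$, and let its nearest core in $\mathcal P_s$ be at distance $J_E$. By (2), the two receive the same label with probability $1-J_E$. The label of $E$ therefore contributes at most $2J_E$ to $\mathbb EJ_{ts}$. The same holds for the cores of $\mathcal P_s$. Lemmas 3.7 and 4.6 now give
$$\mathbb EJ_{ts}(\mathcal A)\le22\operatorname{dist}(\mathcal P_t,\mathcal P_s)\le132\|P_t-P_s\|^2.$$
Since $T_t$ and $T_s$ are contractions, $\|\Gamma_t-\Gamma_s\|\le2\|T_t-T_s\|$. Hence
$$\|P_t-P_s\|^2\le3\Delta(\Gamma_t,P_t)+3\Delta(\Gamma_s,P_s)+12\mathcal E_{ts}.$$
Averaging with respect to $p$ and using (1), (5) and $g\le1$ gives the bound on $\mathbb E\operatorname{Ncut}(\mathcal A)$.

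Finally, let $\bar k(\mathcal B)\ge\kappa$. Lemma 3.2 and monotonicity give $\bar\Lambda(\kappa)\le2\operatorname{Ncut}(\mathcal B)$. The Gram operators of $F^{\mathcal B}$ are the projections $Q_t$ of $\mathcal B_t$, so (4) gives
$$\sum_t\pi_t\|\Gamma_t-Q_t\|^2\le\frac{16}g\operatorname{Ncut}(\mathcal B).$$
Together with (5), this shows that $\sum_t\pi_t\|P_t-Q_t\|^2\le(C/g)\operatorname{Ncut}(\mathcal B)$. By lemmas 3.7 and 4.6, $\operatorname{dist}(\mathcal A_t,\mathcal B_t)\le78\|P_t-Q_t\|^2$. The counts differ by at most twice this distance. ∎

## 5 Examples

All examples use the consecutive coupling.

### 5.1 Example 1 – a constant network

Let $S_t=S$ be reversible with eigenvalues $1=\sigma_1\ge\dots\ge\sigma_N\ge0$, and let $\mu_1$ be its reversible distribution. Then $\mathbf C_H=H\otimes S$, where $H=[h_{ts}]$. Its eigenvalues are $\sigma_j\cos(\pi i/(M-1))$ for $0\le i<M$. As $M$ grows, these fill $[-\sigma_2,\sigma_2]$ even if we keep only $j\ge2$. Every gap of $S$ below $\sigma_2$ is hidden.

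The function $\bar\Lambda$ recovers these gaps. Since $S\succeq0$, we have $2\langle f,Sf'\rangle\le\langle f,Sf\rangle+\langle f',Sf'\rangle$. Viewing all $\Gamma_t$ as operators on $L^2(\mu_1)$, we obtain $\mathcal E(F)\ge\operatorname{tr}\big((I-S)\bar\Gamma\big)$, where $0\preceq\bar\Gamma\preceq I$ and $\operatorname{tr}\bar\Gamma=\kappa$. The right-hand side is minimized by filling the leading eigenvectors of $S$, and an embedding that is constant in time attains this minimum. Thus $\bar\Lambda$ is linear on $[j,j+1]$ with slope $1-\sigma_{j+1}$, for every $M$.

### 5.2 Example 2 – the spectrum cannot count communities

Let $V=\{1,2,3\}$, let $\mu_1$ be uniform, and let $M=2n$. Let $P$ be the matrix that averages over the parts of $\{\{1\},\{2,3\}\}$, and let $P_0$ average over $V$. Consider two networks:

- in $\mathbb G$, we have $S_n=P_0$ and $S_t=P$ for $t\ne n$;
- in $\mathbb G'$, we have $S_t=I$ for $t<n$ and $S_t=P_0$ for $t\ge n$.

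All these matrices are diagonal in a common orthonormal basis. Let $H_-$ and $H_+$ be the restrictions of $H$ to the first and last $n$ snapshots. In this basis, the two spatio-temporal operators are
$$H\oplus(H_-\oplus H_+)\oplus0\qquad\text{and}\qquad H\oplus(H_-\oplus0)\oplus(H_-\oplus0).$$
Time reversal shows that $H_-$ and $H_+$ are similar, so the spectra coincide with multiplicities.

For $\mathbb G$, the constant partition $\{\{1\},\{2,3\}\}$ gives $\Phi(\mathbf 2)\le1/(M-1)$. For $\mathbb G'$, the variables $X_t$ and $X_{t+1}$ are independent when $t\ge n$. Every two-part clustering has $n_{t,t+1},n_{t+1,t}\ge1$ there, so $\Phi(\mathbf 2)>1/2$. Hence no function of the eigenvalues of $\mathbf C_H$ can replace $\Lambda$ in theorem 3.3.

### 5.3 Example 3 – sharpness

We adapt the noisy hypercube of [4, 5] to clusterings that may vary in time. Let $k\ge4$, $V=\{\pm1\}^k$ and $\rho=1-1/\ln k$. Let $\mu_1$ be uniform, let every $S_t$ be the noise operator with correlation $\rho$, and take $k_t=k$. The embedding $F_t(v)=v$ gives $\Lambda\le k/\ln k$.

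In any clustering, at least $k/2$ labels have measure $\alpha\le2/k\le k^{-1/2}$ at time $t$. Suppose such a label has measure $\alpha'>0$ at time $s=t+1$. Let $q$ be the probability that the walker carries this label at both times. The hypercontractive inequality $\|S_tf\|_2\le\|f\|_{1+\rho^2}$ [23] gives
$$\frac q{\sqrt{\alpha\alpha'}}\le\alpha^{1/(1+\rho^2)-1/2}\le\alpha^{(1-\rho)/2}\le e^{-1/4}.$$
The label therefore contributes at least $1-e^{-1/4}>1/5$ to $n_{ts}+n_{st}$. If $\alpha'=0$, it contributes $1$. It follows that
$$\Phi\ge\frac k{20}\ge\frac1{25}\sqrt{k\,\Lambda\ln(2k)}\qquad\text{for every }M\ge2.$$

The square root is needed already for $\mathbf k=\mathbf 2$. For the lazy walk on an $N$-cycle with uniform $\mu_1$, section 5.1 gives $\Lambda(\mathbf 2)\le\pi^2/N^2$. The bipartite graph of possible transitions between two consecutive snapshots is connected, and each of its edges has probability at least $1/(4N)$. Some edge must be cut, so $\Phi(\mathbf 2)\ge1/(4N)$.

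### 5.4 Example 4 – splits and merges

This example idealizes the split and merge benchmarks of [1]. Let $\mu_1$ be uniform and let each $G_t$ be a disjoint union of cliques with loops. Suppose that, of any two consecutive clique partitions, one refines the other. Let $R$ be the total number of times a clique appears or disappears.

For $1<t<M$, let $\mathcal B_t$ be the finer of the partitions of $G_{t-1}$ and $G_t$. For $t=1$ and $t=M$, use those of $G_1$ and $G_{M-1}$. Label each part by its node set.

A part contributes to $n_{t,t\pm1}$ only next to its own appearance or disappearance, and each such event is charged at most twice. Thus $\operatorname{Ncut}(\mathcal B)\le R/(M-1)$. The operator $L_t$ equals the identity on the orthogonal complement of the indicators of $\mathcal B_t$. By lemma 4.2, there is a gap of size $1/2$ at $\bar k(\mathcal B)$. Theorem 4.3 then recovers the partitions and their sizes $k_t$ with average error $O(R/M)$, however unequal the cliques and their lifetimes are.

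## 6 Conclusion

Keeping one orthogonality constraint per snapshot gives temporal networks counterparts of the two theorems that justify static spectral clustering. The resulting program satisfies a sharp Cheeger inequality for every sequence of community counts. A gap in its value identifies the communities and their number over time.

The cut and recovery bounds are averages over time, and we have not optimized their constants. The program is also more expensive than an eigenvalue computation, and we have not tested it numerically. Natural next steps are fast low-rank solvers that exploit its block structure, and a data-driven choice of the coupling that maximizes the gap.

## References

1. F. Blašković, T. O. F. Conrad, S. Klus, N. Djurdjevac Conrad. Spectral clustering of time-evolving networks using spatio-temporal random walks. arXiv:2606.27850, 2026.
2. M. Trower, N. Djurdjevac Conrad, S. Klus. Clustering time-evolving networks using the spatiotemporal graph Laplacian. *Chaos* 35, 013126, 2025.
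3. G. Froyland, M. Kalia, P. Koltai. Spectral clustering of time-evolving networks using the inflated dynamic Laplacian for graphs. arXiv:2409.11984, 2024.
4. J. R. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* 61, 2014.
5. A. Louis, P. Raghavendra, P. Tetali, S. Vempala. Many sparse cuts via higher eigenvalues. *STOC*, 2012.
6. Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.
7. T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan. Improved Cheeger's inequality. *STOC*, 2013.
8. R. Peng, H. Sun, L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *SIAM J. Comput.* 46, 2017.
9. Y. Chi, X. Song, D. Zhou, K. Hino, B. L. Tseng. Evolutionary spectral clustering by incorporating temporal smoothness. *KDD*, 2007.
10. F. Liu, D. Choi, L. Xie, K. Roeder. Global spectral clustering in dynamic networks. *PNAS* 115, 2018.
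11. J. Hume, L. Balzano. A spectral framework for tracking communities in evolving networks. arXiv:2412.07378, 2024.
12. S. Laenen, H. Sun. Dynamic spectral clustering with provable approximation guarantee. arXiv:2406.03152, 2024.
13. J. Rupnik, P. Skraba, J. Shawe-Taylor, S. Guettes. A comparison of relaxations of multiset canonical correlation analysis and applications. arXiv:1302.0974, 2013.
14. J.-H. Won, T. Zhang, H. Zhou. Orthogonal trace-sum maximization: tightness of the semidefinite relaxation and guarantee of locally optimal solutions. arXiv:2110.05701, 2021.
15. M. Charikar, K. Makarychev, Y. Makarychev. Near-optimal algorithms for unique games. *STOC*, 2006.
16. A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
17. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM* 49, 2002.
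18. E. Ohlsson. Sequential Poisson sampling. *J. Official Statistics* 14, 1998.
19. J. Naor, N. Raju, A. Shetty, A. Srinivasan, R. Valieva, D. Wajc. Dimension-free correlated sampling for the hypersimplex. Preprint, 2025.
20. J. Shi, J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI* 22, 2000.
21. R. M. Karp, M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*, 1983.
22. M. Meilă. Local equivalences of distances between clusterings—a geometric perspective. *Machine Learning* 86, 2012.
23. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## A Proofs of the lemmas

**Proof of lemma 3.2.** Disjointness makes each covariance matrix diagonal, with $k_t(\mathcal A)$ ones and otherwise zeros. Suppose a label has measures $\alpha,\alpha'>0$ at times $t,s$, and let $q$ be the probability that the walker carries it at both times. Its contribution to $\mathcal E_{ts}/2$ is
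$$1-\frac q{\sqrt{\alpha\alpha'}}\le\Big(1-\frac q\alpha\Big)+\Big(1-\frac q{\alpha'}\Big).$$
A label used at only one of the two times contributes $1/2$ to $\mathcal E_{ts}/2$ and $1$ to $n_{ts}+n_{st}$. Thus $\mathcal E_{ts}/2\le n_{ts}+n_{st}$, and we average with respect to $p$. ∎

**Proof of lemma 3.5.** Write $k=k_{\max}$ and $\beta=216\ln(2k)$.

*Gaussian partitions.* Apply correlated sampling to the densities $\varphi_u$ of $\mathcal N(\sqrt{8\beta}\,u,I)$ for $u\in\mathcal U$. Put two vectors in the same cell if they choose the same draw. By (2) and standard Gaussian integrals,
$$\mathbb P(\text{separated})\le\int|\varphi_u-\varphi_{u'}|\le3\sqrt\beta\,|u-u'|,$$
$$\mathbb P(\text{together})\le\int\sqrt{\varphi_u\varphi_{u'}}=e^{-\beta|u-u'|^2}\le e^{-\beta(1-z_{uu'})},\qquad z_{uu'}=\langle u,u'\rangle^2 .\tag{6}$$
To obtain $\Pi$, take one such partition, and then refine each of its cells by its own independent Gaussian partition. Property 1 follows from $6\sqrt\beta\le L$.

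*First stage.* The hypothesis on $m$ gives
$$\sum_{u'}m(u')z_{uu'}\le1\qquad\text{for every }u.\tag{7}$$
In a cell of mass $x$, the ordered pairs with $z_{uu'}\ge1/2$ therefore have product mass at most $2x$. If $x>3$, the other pairs in the cell have product mass more than $3$. By (6), the expected product mass of unseparated pairs with $z_{uu'}<1/2$ is at most $k^2e^{-\beta/2}\le1/(4k)$. So with probability at least $1-1/(4k)$, all first-stage cells have mass at most $3$. Condition on such a first stage.

*Second stage.* The excess is a sum of independent contributions $W_c$ of the first-stage cells. If $m(c)\le1$, then $W_c\le0$. There are at most $k$ other cells. Fix one of them, and let $x=m(c)\le3$.

Since $y-\min\{1,2y\}\le y^2-y$ for all $y\ge0$, we have $W_c\le Q-x$, where
$$Q=\sum_{u,u'\in c}m(u)m(u')\,\mathbb 1\{u,u'\text{ stay together}\}.$$
Put $\lambda=\beta/18$ and $\gamma=\lambda x^2\le\beta/2$. Hölder's inequality with the weights $m(u)m(u')/x^2$, together with (6), gives
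$$\ln\mathbb Ee^{\lambda Q}\le\sum_{u,u'\in c}\frac{m(u)m(u')}{x^2}\,G(z_{uu'}),\qquad G(z)=\ln\big(1+(e^\gamma-1)e^{-\beta(1-z)}\big).$$
The function $G$ is convex, with $G(1)=\gamma$ and $G(0)\le e^{-\beta/2}$. Hence $G(z)\le\gamma z+e^{-\beta/2}$ on $[0,1]$. By (7), we get $\ln\mathbb Ee^{\lambda Q}\le\lambda x+e^{-\beta/2}$, and so $\ln\mathbb Ee^{\lambda W_c}\le e^{-\beta/2}$.

Multiplying over the cells gives $\mathbb Ee^{\lambda W_m(\Pi)}\le\exp(ke^{-\beta/2})\le2$. Thus $W_m(\Pi)>1/4$ has conditional probability at most $2e^{-\beta/72}=1/(4k^3)$. Adding the failure probabilities of the two stages proves property 2. ∎

**Proof of lemma 3.6.** Fix $c$, and let $T$ be the $k$th smallest key among the other cells, or $\infty$ if there is none. For $y_c>0$, the cell $c$ is selected with probability $q(y_c)=\mathbb E\min\{1,y_cT\}$. For $y_c=0$, it is never selected.

We claim that $\mathbb ET\le16$ if $y_c\le1/4$. In this case the other weights sum to at least $k-3/4$. Fix $x\ge8$. The other cells of weight at least $1/x$ have keys at most $x$. If there are at least $k$ of them, then $T\le x$.

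Otherwise there are $k-j$ of them for some $j\ge1$, and the remaining cells have total weight at least $j-3/4\ge j/4$. The number $Z$ of remaining cells with key at most $x$ is a sum of independent Bernoulli variables, with $\mathbb EZ\ge xj/4$. Therefore
$$\mathbb P(T>x)=\mathbb P(Z<j)\le e^j\,\mathbb Ee^{-Z}\le\exp\big(j-(1-e^{-1})xj/4\big)\le e^{1-x/8}.$$
Integrating over $x$ proves the claim.

It follows that $q(y_c)\le16y_c$ for $y_c\le1/4$. For larger $y_c$ this bound is trivial.

Now raise the single weight $y_c$ by $\eta$. If $y_c\le1/4$, then $q$ increases by at most $\eta\,\mathbb ET\le16\eta$. If $y_c>1/4$, it increases by at most $\eta\,q(y_c)/y_c\le4\eta$. The selected set changes only if $c$ enters it and displaces one other cell. The expected size of the symmetric difference is thus at most $32\eta$.

Raise $y$ and $y'$ to their coordinatewise maximum $y''$, one coordinate at a time. This preserves the conditions on their sums and costs at most $32\|y-y'\|_1$ in total. Finally, $\operatorname{Sel}(y'',k)$ and $\operatorname{Sel}(y'',k')$ differ in exactly $|k-k'|$ cells. ∎

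**Proof of lemma 3.7.** We use two observations. First, every set in a snapshot has at most $e$ times the measure of the set that is enlarged. Second, if $J(E,E')<1/2$, then
$$\mathbb P(E\triangle E')\le2J(E,E')\,\mathbb P(E),\qquad|\ln\mathbb P(E)-\ln\mathbb P(E')|\le2J(E,E').\tag{8}$$

Put $J_0=J_{ts}(\mathcal A)$. Completion changes at most two of its terms. If $J_0\ge1/2$, the new value is therefore at most $J_0+2\le5J_0$.

If $J_0<1/2$, both snapshots use the same labels. By (8), all levels agree with probability at least $1-2J_0$, and then the same label $\ell_*$ is enlarged in both snapshots. The enlarged events are the complements of the unions of the other events. By (8), their symmetric difference has probability at most $2eJ_0\,\mu_t(A_t^{\ell_*})$, so their Jaccard distance is at most $2eJ_0$. In total,
$$\mathbb EJ_{ts}(\mathcal A^+)\le J_0+2eJ_0+2\cdot2J_0\le11J_0.$$

For the second claim, put $d_0=\operatorname{dist}(\mathcal A_t,\mathcal Q)$. Let $R$ be the set of unassigned nodes, let $A$ be the set that is enlarged, and put $\rho=J(A,A\cup R)\le\mu_t(R)/\mu_t(A)$. The term of $A$ in the distance grows by at most $\rho$. At most one part of $\mathcal Q$ is at distance less than $1/2$ from $A$, and its term grows by at most $\rho$. Every other term at most doubles. So the new distance is at most $2d_0+2\rho$.

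It remains to show that $\rho\le2ed_0$. This is clear if $d_0\ge1/2$. Otherwise, every $B\in\mathcal Q$ has a nearest set $A_B\in\mathcal A_t$ at distance less than $1/2$, and (8) gives
$$\mu_t(B\cap R)\le\mu_t(B\triangle A_B)\le2eJ(B,A_B)\,\mu_t(A).$$
Summing over $B$ proves the bound, and $2+4e<13$. ∎

**Proof of lemma 4.2.** View $\Gamma_t$ as an operator on $L^2(\mu_t)$. Conditional expectation minimizes the mean square error, so
$$\mathcal E_{ts}\ge\mathbb E\big|F_t(X_t)-\mathbb E[F_t(X_t)\mid X_s]\big|^2=\operatorname{tr}\big((I-K_{ts}K_{st})\Gamma_t\big).$$
Thus $\mathcal E(F)\ge\frac12\sum_t\pi_t\operatorname{tr}(L_t\Gamma_t)$. Since $L_t\succeq0$, the hypothesis gives $L_t\succeq2g(I-Q_t)$ for a projection $Q_t$ of rank at most $k_t$. As $\Gamma_t\preceq I$, we obtain $\operatorname{tr}(L_t\Gamma_t)\ge2g(\kappa_t-k_t)$. ∎

**Proof of lemma 4.4.** Concatenate the coordinates of $F$ and $F'$. The resulting embedding has energy $\mathcal E(F)+\mathcal E(F')$ and Gram operators $\Gamma_t+\Gamma_t'$. In each of its operators $T_t$, replace every singular value $\sigma$ by $\min\{\sigma,1\}$.

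This operation preserves the range, so the result still consists of functions of $X_t$ and defines an admissible embedding $F''$. It is also the nearest-point projection, in the Hilbert–Schmidt norm, onto the convex set of contractions. It is therefore nonexpansive and does not increase the energy.

The new mass is $\operatorname{tr}\min\{I,\Gamma_t+\Gamma_t'\}$, which is at least $\operatorname{tr}\Gamma_t$ by monotonicity of eigenvalues. Using $\min\{1,x\}\ge x-x^2/4$ and $\operatorname{tr}\Gamma^2\le\operatorname{tr}\Gamma$, it is also at least
$$\tfrac34(\operatorname{tr}\Gamma_t+\operatorname{tr}\Gamma_t')-\tfrac12\operatorname{tr}\Gamma_t\Gamma_t'=\tfrac12(\operatorname{tr}\Gamma_t+\operatorname{tr}\Gamma_t')+\tfrac14\Delta(\Gamma_t,\Gamma_t').\qquad∎$$

**Proof of lemma 4.5.** *The transform.* For nonzero vectors $a,b$, put
$$r(a,b)=\frac{2\langle a,b\rangle}{|a|^2+|b|^2}=2\langle a,b\rangle\int_0^\infty e^{-z|a|^2}e^{-z|b|^2}\,dz .$$
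This kernel is positive semidefinite with unit diagonal. On the finitely many nonzero values of $F$, it can thus be written as $\langle\psi(a),\psi(b)\rangle$ with unit vectors $\psi(a)$.

Define $F'$ by replacing each nonzero value $a$ of $F$ by $a\otimes\psi(a)$, and keeping zero values. The masses are unchanged, and
$$|a\otimes\psi(a)-b\otimes\psi(b)|^2=(|a|^2+|b|^2)(1-r^2)\le2(|a|^2+|b|^2)(1-r)=2|a-b|^2.$$
The same bound is immediate if $a$ or $b$ is zero, so $\mathcal E(F')\le2\mathcal E(F)$. Let $M_j$ denote multiplication by the $j$th coordinate of $\psi(F_t)$, taken as zero where $F_t=0$. Then $\Gamma_t'=\sum_jM_j\Gamma_tM_j\preceq\sum_jM_j^2\preceq I$, so $F'$ is admissible.

*Local defects.* Fix $t$ and drop it from the notation. For nodes $x,y$ where $F$ is nonzero, write $r(x,y)=r(F(x),F(y))$ and define
$$m(y)=\mu(y)|F(y)|^2,\qquad q_x(y)=m(y)\langle u(x),u(y)\rangle^2,\qquad\delta(x,y)=\sqrt{1-r(x,y)}.$$
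The function $\delta$ is a pseudometric, since it equals $|\psi(F(x))-\psi(F(y))|/\sqrt2$. Write $B(x,\rho)$ for its closed balls. If $r(x,y)>0$, then $\langle u(x),u(y)\rangle\ge r(x,y)$, and so
$$q_x(y)\le m(y)\le q_x(y)/r(x,y)^2.\tag{9}$$

Admissibility gives $\sum_yq_x(y)\le1$. Define
$$\eta(x)=\Big(1-\sum_yq_x(y)\Big)+\sum_yq_x(y)\,\delta(x,y)^2,\qquad\eta=\sum_xm(x)\eta(x).$$
Then $\eta=\kappa-\operatorname{tr}\Gamma\Gamma'=\frac12\Delta(\Gamma,\Gamma')$. For $0<\rho\le1$, Markov's inequality gives
$$1-q_x(B(x,\rho))\le\eta(x)/\rho^2.\tag{10}$$

*Construction of the cores.* Call $x$ *good* if $\eta(x)\le10^{-3}$. The nodes that are not good have total mass at most $1000\eta$. If no node is good, take the single core $V$. Then $\Delta(\Gamma,P)\le\kappa+1\le2\kappa\le2000\eta$, as required. Assume from now on that some node is good.

For good $x$, (9) and (10) give
$$m(B(x,0.1))\ge0.9,\qquad m\big(B(x,0.5)\setminus B(x,0.1)\big)\le0.1/0.75^2<0.9.$$
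Consequently, no two good nodes are at a distance in $(0.2,0.4]$. The relation $\delta\le0.2$ is therefore an equivalence relation on good nodes, and different classes are more than $0.4$ apart.

Let $x_1,\dots,x_k$ minimize $\eta(\cdot)$ in the respective classes, and take the cores $B_i=B(x_i,0.2)$. They are disjoint, and the good nodes in $B_i$ are exactly the class of $x_i$. Thus $\eta(y)\ge\eta(x_i)$ for all $y\in B_i$. Since $m(B_i)\ge0.9$, we obtain
$$\sum_i\eta(x_i)\le\eta/0.9.\tag{11}$$

*Number of cores.* On $B_i$, with $r$ and $\delta$ measured from $x_i$, we have $r^{-2}\le1+3\delta^2$. So (9) gives $m(B_i)\le1+3\eta(x_i)$. The cores cover all good nodes, and hence
$$\kappa\le k+1004\eta.\tag{12}$$

*Accuracy of the cores.* Fix $x=x_i$ and $B=B_i$. Put $\varphi(y)=\langle u(x),F(y)\rangle$, so that $q_x(y)=\mu(y)\varphi(y)^2$. For $y\in B$, we have $r\ge0.96$ and
$$\varphi(y)=r\,\frac{|F(x)|^2+|F(y)|^2}{2|F(x)|}\ge\frac r2\sqrt{|F(x)|^2+|F(y)|^2}.$$
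It follows that
$$(\varphi(y)-|F(x)|)^2\le|F(y)-F(x)|^2=\delta^2\big(|F(x)|^2+|F(y)|^2\big)\le5\delta^2\varphi(y)^2.$$
Let $\chi=\mathbb 1_B/\sqrt{\mu(B)}$. The mean minimizes the squared deviation, so
$$\langle\chi,\Gamma\chi\rangle\ge\langle\chi,\varphi\rangle^2\ge q_x(B)-\sum_{y\in B}\mu(y)\big(\varphi(y)-|F(x)|\big)^2\ge1-30\eta(x),$$
where the last step uses (10).

Summing over the cores and using (11) and (12), we conclude that
$$\Delta(\Gamma,P)=\kappa+k-2\operatorname{tr}\Gamma P\le\kappa-k+60\sum_i\eta(x_i)\le2000\eta=1000\,\Delta(\Gamma,\Gamma').\qquad∎$$

**Proof of lemma 4.6.** Write $\mathcal P=\{E_i\}$ and $\mathcal Q=\{E_j'\}$, and put $\alpha_{ij}=\mathbb P(E_j'\mid E_i)$ and $\beta_{ij}=\mathbb P(E_i\mid E_j')$. Then $\sum_j\alpha_{ij}\le1$, $\sum_i\beta_{ij}\le1$ and $\operatorname{tr}PQ=\sum_{i,j}\alpha_{ij}\beta_{ij}$. Therefore
$$\|P-Q\|^2=\sum_i\Big(1-\sum_j\alpha_{ij}^2\Big)+\sum_j\Big(1-\sum_i\beta_{ij}^2\Big)+\sum_{i,j}(\alpha_{ij}-\beta_{ij})^2.$$

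For each $i$, choose $j$ to maximize $\alpha_{ij}$, and abbreviate $\alpha=\alpha_{ij}$ and $\beta=\beta_{ij}$. Then $1-\alpha\le1-\sum_{j'}\alpha_{ij'}^2$. Using $1-\beta=(1-\beta)^2+\beta(1-\beta)$, we obtain
$$J(E_i,E_j')\le(1-\alpha)+(1-\beta)\le3(1-\alpha)+2(\alpha-\beta)^2+\beta(1-\beta).$$
Moreover, $\sum_{i,j}\beta_{ij}(1-\beta_{ij})\le\sum_j(1-\sum_i\beta_{ij}^2)$. Summing over $i$ gives $\sum_i\min_jJ(E_i,E_j')\le3\|P-Q\|^2$. The same bound holds with the two families exchanged. ∎
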